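# A devil's staircase in the modularity ground states of the diamond lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the number of labels unrestricted, the ground states of the Reichardt–Bornholdt Hamiltonian are the partitions of maximum modularity $Q^*$ at resolution $\gamma$. We study them on the standard diamond hierarchical lattice, optimizing over all partitions, as the number of nodes $n$ tends to infinity. For every fixed $\gamma>0$, the deficit $1-Q^*$ is $n^{-1/3}$ times a log-periodic amplitude, and every ground state has of order $n^{1/3}$ communities. The nested hierarchy proposed earlier is therefore not optimal. At $\gamma=1$ the amplitude cycles through three explicit values. For generations $t\equiv1\pmod 3$ and $1<\gamma<169/144$ we solve the problem by an exact renormalization-group map. In this window the rescaled number of communities converges to an incomplete devil's staircase, whose plateaus fill exactly two thirds of the window in the variable $1/\gamma$. The communities have asymptotically equal volumes precisely when their rescaled number lies in a Cantor set of dimension $1/2$.

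## 1. Introduction

Into how many communities does a network divide when it has no preferred scale? Modularity [1] answers by balancing the edges that are cut against the sizes of the parts,

$$
Q=1-\frac{e_\times}{m}-\gamma\sum_C\Big(\frac{\kappa_C}{2m}\Big)^2 . \tag{1}
$$

Here $m$ is the number of edges, $e_\times$ the number joining different communities, $\kappa_C$ the degree sum of community $C$, and $\gamma>0$ the resolution. The maximizers are the ground states of the Reichardt–Bornholdt Hamiltonian [2]. We write $Q^*$ for the maximum and $q$ for the number of communities of a ground state. In applications one scans $\gamma$ and reads the plateaus as significant scales [3,4]. Exact information about such scans is scarce, since maximization is NP-hard [5] and sharp values are known for few families of graphs [6].

Vazquez [7] recently placed this Hamiltonian on the diamond hierarchical lattice [8,9]. Within one nested family of partitions he found, at generation $t$, a deficit $1-Q\simeq2\sqrt\gamma\,m^{-1/4}$ with $\sqrt\gamma\,2^{t/2}$ communities. That number is of order $n^{1/4}$, although it is reported as $\sqrt n$ in Ref. [7] and in later work [10]. The treewidth bound of McDiarmid and Skerman [11] gives the same order of deficit, $1-Q^*\le2\sqrt3\,m^{-1/4}$ at $\gamma=1$. Both are constructions, and neither limits what other partitions can achieve. The diamond has isoperimetric dimension two [12], so the surface–volume balance that Guimerà, Sales-Pardo and Amaral applied to cubic lattices [13] suggests the exponent $1/3$ instead. That argument says nothing about amplitudes, or about whether communities of the preferred size fit together.

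Here we optimize over all partitions of the standard diamond and prove three results. Each holds at fixed $\gamma$ as $t\to\infty$.

First, there is a continuous positive function $\Phi$, with $\Phi(8z)=\Phi(z)$, such that for every $\gamma>0$ and every choice of ground states

$$
1-Q^*=\big[\Phi(\gamma2^t)+o(1)\big]\Big(\frac{\gamma}{m}\Big)^{1/3},\qquad q=\Theta\big(\gamma^{2/3}m^{1/3}\big). \tag{2}
$$

Second, for standard modularity, $\gamma=1$,

$$
m^{1/3}(1-Q^*)=O(m^{-1/3})+\begin{cases}\frac{25}{12}=2.083\ldots,&t\equiv0\pmod3,\\[2pt] \frac43\,2^{2/3}=2.116\ldots,&t\equiv1\pmod3,\\[2pt] \frac{61}{18}\,2^{-2/3}=2.134\ldots,&t\equiv2\pmod3.\end{cases} \tag{3}
$$

The third result is the main one. For $t\equiv1\pmod3$ and $1<\gamma<169/144$, every ground state has

$$
q=\big[D(\gamma)+o(1)\big](2m)^{1/3} \tag{4}
$$

communities, where $D$ is continuous and nondecreasing and runs from $1$ to $13/12$. It has the following properties.

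- **Plateaus.** A value $D\in(1,13/12)$ is taken on an interval of positive length if and only if $D-\frac13$ is a dyadic rational.
- **Two thirds.** Measured in $1/\gamma$, the plateaus occupy exactly $2/3$ of the window.
- **Equal volumes.** The relative variance of the degree sums $\kappa_C$ tends to zero if and only if $D(\gamma)$ lies in the Cantor set
$$
\mathcal K=\Big\{1+\sum_{i\ge2}\epsilon_i4^{-i}:\ \epsilon_i\in\{0,1\}\Big\},
$$
which has dimension $1/2$. Moreover $D(\gamma)=\sqrt\gamma$ whenever $\sqrt\gamma\in\mathcal K$.

Section 2 develops the geometric tools, and Secs. 3 and 4 treat Eqs. (2) and (3). The renormalization-group (RG) map is derived in Sec. 5 and analyzed in Sec. 6. Section 7 shows that it describes the true ground states.

## 2. The diamond lattice and its cells

The lattice $G_0$ is one edge between the poles $A$ and $B$. We obtain $G_{t+1}$ by substituting two parallel two-edge paths for each edge of $G_t$. Thus $G_t$ has $m=4^t$ edges and $n=n_t=(2\cdot4^t+4)/3$ nodes. The poles have degree $2^t$, and the $4^i/2$ nodes born at generation $i\ge1$ have degree $2^{t-i+1}$.

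The descendants of an edge form a *diamond*. Those of one of the substituted paths form a *branch*, whose *center* is the middle node of the path. Each of these subgraphs meets the rest of the lattice only at its two *ends*. A branch is two diamonds in series, and a diamond with more than one edge is two branches in parallel.

Every community of a ground state is connected, since otherwise splitting it increases $Q$. A connected set avoiding the poles lies in the interior of a smallest branch and contains the center of that branch. We call this branch its *home*.

Write $t=k+j$. We regard $G_t$ as a *skeleton* $G_k$ whose edges are *cells*, each a copy of $G_j$. We measure volumes and cuts in cell units,

$$
x_C=\frac{\kappa_C}{2\cdot4^j},\qquad c=\frac{e_\times}{2^j},\qquad \sum_Cx_C=4^k .
$$

Equation (1) becomes

$$
1-Q=\frac{\gamma}{16^k}\,E,\qquad E=\lambda c+\sum_Cx_C^2,\qquad \lambda=\frac{8^k}{\gamma\,2^t}. \tag{5}
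$$

We write $E^*$ for the minimum of $E$. All limits are taken at fixed $\lambda$ and $\gamma$, so that $j=2k+O(1)$.

A community is *large* if it contains a skeleton node and *small* otherwise. A diamond of volume $\rho^2$, or a branch of volume $2\rho^2$, has *width* $\rho$. The two branches of a cell have width $1/2$ and are called *half-cells*. The width $\rho_C$ of a small community is that of its home.

### 2.1. Cell lemma

Consider any partition into connected communities. Call a diamond or branch *open* if it contains a path between its ends that lies in one community, and *blocked* otherwise. A blocked branch is *lone* if the branch parallel to it is open.

For a cell $Z$, let $c_Z$ be its contribution to $c$, and put $\delta_Z=1$ if $Z$ is blocked and $\delta_Z=0$ if it is open. Let $\ell_Z$ be the total width of its lone branches, $W_Z$ the total volume of its small communities, and $\iota=1-2^{-j}$ the volume of its interior. We claim that

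$$
c_Z=\delta_Z+\ell_Z+\sum_{C\text{ small in }Z}\rho_C,\qquad x_C\le2\rho_C^2\,\iota\quad(C\text{ small}), \tag{6}
$$

and that

$$
\ell_Z\ge\max\big(W_Z/\iota,\ \sqrt{W_Z/2}\,\big)\qquad\text{if }Z\text{ is open}. \tag{7}
$$

Let $B(\rho)$ be $\rho$ times the number of blocked diamonds of width $\rho$ in $Z$. Then $B(1)=\delta_Z$ and $B(2^{-j})=c_Z$. A blocked branch has one blocked diamond, or two exactly when it is the home of a community. The blocked branches of width $\rho$ are the lone ones, together with two for each blocked diamond of width $2\rho$. Hence $B(\rho)-B(2\rho)$ is $\rho$ times the sum of the numbers of homes and of lone branches of width $\rho$. Summing over $\rho$ gives the identity. The interior of a branch has volume $2\rho^2-\rho2^{-j}\le2\rho^2\iota$, which gives the bound on $x_C$.

In an open cell, each small community lies in a maximal blocked branch, and a maximal blocked branch is lone. Therefore $W_Z\le\iota\sum_{\rm lone}2\rho^2\le\iota\min(\ell_Z,2\ell_Z^2)$. $\square$

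For a large community $C$, let $f_C$ be the number of open cells with ends in $C$. Let $W_C$ and $\ell_C$ be the sums of $W_Z$ and $\ell_Z$ over these cells. Then

$$
x_C\ge f_C-W_C,\qquad \ell_C\ge\max\big(W_C,\sqrt{W_C/2}\,\big). \tag{8}
$$

Introduce a multiplier $\mu\ge1/2$ and put $g(x)=2\mu x-x^2$. Equation (6) gives

$$
E=2\mu4^k+\lambda\sum_Z(\delta_Z+\ell_Z)+\sum_{\rm small}\big[\lambda\rho_C-g(x_C)\big]-\sum_{\rm large}g(x_C). \tag{9}
$$

The small communities of the two largest widths satisfy

$$
\lambda\rho_C-g(x_C)\ge\begin{cases}\lambda/2+1/4-\mu,&\rho_C=1/2,\\ (\lambda-\mu)/4+1/64,&\rho_C=1/4.\end{cases} \tag{10}
$$

### 2.2. Cutoff lemma

We claim that, for $\lambda\ge1$, every small community of a ground state has width $1/2$ or $1/4$.

Raising $k$ by one doubles all widths and multiplies $\lambda$ by $8$. It is therefore enough to exclude width $1/4$ when $\lambda\ge8$.

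Suppose a cell $Z$ contains such a community, and put $\omega=W_Z/\iota$. Remove the interior nodes of $Z$ from their communities. Let $X$ be the smaller of the remaining volumes of the communities at its ends. Restoring these nodes and the edges of $Z$ costs at least $\lambda c_Z+2X\iota(1-\omega)$.

We compare two other ways of restoring them. Giving them all to the lighter end costs less than $\lambda\delta_Z+2X\iota+1$. Making the interior of each half-cell a community costs less than $2\lambda+1$. Averaging with weights $1-\omega$ and $\omega$, optimality requires

$$
\lambda c_Z<\lambda\big[\delta_Z+(2-\delta_Z)\omega\big]+1 .
$$

On the other hand, $\sum\rho_C\ge\sum2\rho_C^2+\frac18\ge\omega+\frac18$ by Eq. (6), and $\ell_Z\ge(1-\delta_Z)\omega$ by Eq. (7). Thus $c_Z\ge\delta_Z+(2-\delta_Z)\omega+\frac18$, which forces $\lambda<8$. $\square$

### 2.3. Wall lemma

For any $y\in[0,1]$, a cell can be divided between its two ends with $c_Z=1$ and with shares within $2^{-j}$ of $y$ and $1-y$. We call such a cut a *wall*.

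To see this, order the nodes by distance from one end. By induction on $j$, edges join consecutive distances, and each interior node has as many forward edges as backward edges. Every nonempty proper initial segment therefore has exactly $2^j$ outgoing edges. Each node carries volume at most $2^{-j}$ within the cell, so one of the segments has the required share. $\square$

In our constructions we quote *nominal* volumes, which ignore an error $O(2^{-j})$ per cell. These errors total $O(4^k2^{-j})=O(1)$. The nominal volumes will be bounded, so the resulting error in $E$ is also $O(1)$.

## 3. The log-periodic law

Let $\varepsilon_{k,j}(\lambda)=4^{-k}E^*$. Two comparisons show that it converges.

First, a partition of $G_t$ extends to $G_{t+1}$ by giving one of the two new nodes of each edge to each endpoint. This doubles $e_\times$ and quadruples every $\kappa_C$, so $\varepsilon_{k,j+1}\le\varepsilon_{k,j}$.

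Second, $G_{r+k+j}$ consists of $4^r$ copies of $G_{k+j}$. Use a ground state in each copy, and make the nodes of $G_r$ singletons. This adds at most $2^{k+1}$ to $c$ per copy. The squared degrees of the singletons sum to $2(r+1)4^{r+k+j}$. Hence

$$
\varepsilon_{k+r,j}\le\varepsilon_{k,j}+2^{1-k}\lambda+\tfrac12(r+1)4^{-j}.
$$

It follows that, as $k\to\infty$ with $j=2k+O(1)$,

$$
\varepsilon_{k,j}(\lambda)\longrightarrow e(\lambda):=\inf_{k',j'}\big[\varepsilon_{k',j'}(\lambda)+2^{1-k'}\lambda\big].
$$

The function $e$ is concave and nondecreasing. The change of units $\varepsilon_{k+1,j-1}(8\lambda)=4\varepsilon_{k,j}(\lambda)$ gives $e(8\lambda)=4e(\lambda)$. We show below that $e(1)=25/12$, so $e$ is positive. Equation (5) now yields the first part of Eq. (2), with

$$
\Phi(z)=z^{2/3}e(1/z).
$$

For the second part, choose $k$ so that $1\le\lambda<8$. By the cutoff lemma every community contains a node of $G_{k+2}$. Together with the Cauchy–Schwarz inequality this gives $16^k/E^*\le q\le n_{k+2}$. Both bounds are of order $4^k=(\lambda\gamma)^{2/3}m^{1/3}$. $\square$

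## 4. Standard modularity

At $\gamma=1$, the classes $t\equiv0,1,2\pmod3$ correspond to $\lambda=1,4,2$. Equation (3) says that $E^*=4^ke(\lambda)+O(1)$ with

$$
\boxed{\ e(1)=\tfrac{25}{12},\qquad e(2)=\tfrac{61}{18},\qquad e(4)=\tfrac{16}{3}\ } \tag{11}
$$

We treat $\lambda=1,2$ here. The value $\lambda=4$ is the edge of the staircase and is obtained in Sec. 7.

Call the nodes of $G_{k-1}$ *hubs*, and the branches made of two cells *leaves*. There are $4^k/2$ leaves and $4^k/6+4/3$ hubs.

### 4.1. The partitions

Each leaf can be assigned to one of its ends so that each pole owns one leaf and every other hub owns three. This is clear for $k=1$. When $k$ increases, each leaf splits into four. Its owner keeps an adjacent one, and its center takes the other three.

In a leaf, call the cell at the owner *near* and the other cell *far*. In one of its leaves, each hub takes the near cell and the center, and the interiors of the two far half-cells become communities. This leaf has cut $2$. The other two leaves are treated as follows.

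For $\lambda=1$, the interiors of all four half-cells become communities, and the center joins one of them. Each such leaf has cut $7/2$. The six cells owned by a hub then have $c=9$ and $\sum x^2=7/2$, so their energy is $25/2$.

For $\lambda=2$, the interior of one far half-cell becomes a community, and that of the other joins the center. A wall in the near cell gives $5/6$ to the center and $1/6$ to the hub. Each such leaf has cut $5/2$. The six cells have $c=7$, three communities of volume $4/3$ and four of volume $1/2$, so their energy is $61/3$.

Dividing by six gives the upper bounds in Eq. (11).

### 4.2. Optimality

We apply Eq. (9) to a ground state, with $\mu$ as in Table 1. Put $\beta=\mu-\frac14-\frac\lambda2>0$ and $T_1=\lambda-2\beta$.

By Eq. (10), communities of width $1/4$ contribute positively, and those of width $1/2$ contribute at least $-\beta$. A blocked cell, with its small communities, therefore contributes at least $T_1$. An open cell contains at most one community of width $1/2$, and if it contains one then $\ell_Z\ge1/2$. It therefore contributes at least $T_1\ell_Z\ge T_1W_Z$.

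A leaf with two blocked cells is the home of a large community, of volume $x$ say. Suppose it also contains $i\le4$ communities of width $1/2$, with volumes $y_1,\dots,y_i\le1/2$. Its total contribution is at least

$$
2\lambda+\frac{i\lambda}2-\max_{x+\sum y_l\le2}\Big[g(x)+\sum_lg(y_l)\Big]. \tag{12}
$$

By concavity, for $i\le3$ the maximum has $y_l=1/2$ and $x=\min(\mu,2-i/2)$. For $i=4$ all five volumes equal $2/5$. Let $T_2$ be the least of the five values of Eq. (12).

**Table 1.** Constants in the lower bound.

| $\lambda$ | $\mu$ | $T_1$ | Eq. (12) for $i=0,\dots,4$ | $T_2$ |
|---|---|---|---|---|
| $1$ | $1$ | $1/2$ | $1,\ 3/4,\ 1/2,\ 1/2,\ 4/5$ | $1/2$ |
| $2$ | $4/3$ | $11/6$ | $20/9,\ 77/36,\ 13/6,\ 8/3,\ 52/15$ | $77/36$ |

Every remaining large community $C$ contains some number $v\ge1$ of hubs. Let $a_1$ and $a_2$ count the leaves that have one and two open cells, respectively, with ends in $C$. Then $x_C+W_C\ge a_1+2a_2$ by Eq. (8), and $a_2=0$ if $v=1$. Collecting terms,

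$$
E\ge\Big(2\mu+\frac{T_2}2\Big)4^k+\sum_CH_C,\qquad H_C=(x_C-\mu)^2-\mu^2+T_1W_C-(T_2-T_1)a_1-T_2a_2 .
$$

We claim that $H_C\ge-v(\mu^2+T_2-T_1)$.

For $\lambda=1$ this is immediate if $v=1$. If $v\ge2$, the tangent bound $(x-1)^2\ge x/2-9/16$ gives $H_C\ge-25/16>-v$.

For $\lambda=2$ it is immediate if $v=1$ and $a_1\le1$. In all other cases, $(x-\frac43)^2\ge\frac43x-\frac{20}9$ gives

$$
36H_C\ge37a_1+19a_2-144\ge-75v .
$$

Summing over the communities,

$$
4^{-k}E\ge2\mu+\tfrac12T_2-\tfrac16(\mu^2+T_2-T_1)-O(4^{-k}).
$$

The constant on the right is $25/12$ for $\lambda=1$ and $61/18$ for $\lambda=2$. $\square$

## 5. The renormalization-group map

Just below $\lambda=4$, the preferred community is slightly smaller than a leaf. A community cannot leave its home, but a branch can pass unused volume to its ends. We now follow this surplus from one scale to the next.

A branch of *height* $h$ consists of $4^h$ leaves and has volume $2\cdot4^h$. A family of $N$ large communities in its interior has *filling*

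$$
p=4^{-h}\Big(N-\frac{4^h-1}3\Big)\ \in\ \Gamma_h:=4^{-h}\mathbb Z\cap(-\infty,1].
$$

If every sub-branch of positive height is the home of a member, then $p$ is the fraction of leaves that are homes as well.

For a target volume $0<\nu\le2$ and for $p\le1$, define the *surplus* by

$$
\boxed{\ \sigma_0(p,\nu)=2-p\nu,\qquad \sigma_{h+1}=\mathcal I_{h+1}\big[(4\sigma_h-\nu)_+\big]\ } \tag{13}
$$

where $\mathcal I_h$ is linear interpolation in $p$ between the points of $\Gamma_h$. Four branches pool their surplus, and the community at their common center takes up to $\nu$ of it.

By induction, $\sigma_h$ is continuous and nonnegative. It is convex and nonincreasing in $p$, and it drops by at most $\nu$ per step of $\Gamma_h$. For $p\ge0$ it is also nonincreasing in $\nu$.

### 5.1. Capacity lemma

Any family of large communities of filling $p$ in a branch of height $h$ satisfies

$$
\sum_C\min(x_C,\nu)\le2\cdot4^h-\sigma_h(p,\nu). \tag{14}
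$$

For $h=0$ the family has at most one member, and the claim is clear. Now take a branch of height $h+1$. If it is the home of a member, its four sub-branches have mean filling $p$, and that member contributes at most $\nu$. Otherwise their mean filling is $p+4^{-h-1}$, which lowers $4\sigma_h$ by at most $\nu$. In both cases, convexity bounds the sum by $2\cdot4^{h+1}-(4\sigma_h(p,\nu)-\nu)$. The sum is also at most the total volume $2\cdot4^{h+1}$. $\square$

### 5.2. Realization lemma

Conversely, let $p\in\Gamma_h\cap[0,1]$, and write $\sigma_h(p,\nu)=y_1+y_2$ with $0\le y_1,y_2\le\nu$. We claim that the branch can be partitioned by $4^h(1+p)$ walls so that its ends receive nominal volumes $y_1$ and $y_2$, while the interior communities have nominal volumes at most $\nu$ and satisfy

$$
\sum_Cx_C^2+2\nu\,\sigma_h(p,\nu)=2\int_0^\nu\sigma_h(p,\nu')\,d\nu' . \tag{15}
$$

For $h=0$ and $p=0$, one wall divides the leaf in any proportion. For $h=0$ and $p=1$, we have $y_i\le\min(\nu,2-\nu)\le1$, and a wall in each cell leaves volume $\nu$ to the center.

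At height $h+1$, give the four sub-branches equal or adjacent fillings in $\Gamma_h$, with mean $p$. Their surpluses sum to $S=4\sigma_h(p,\nu)$. If $S<\nu$, lower $\nu$ until $S=\nu$. The surplus $\sigma_{h+1}$ vanishes throughout this change, so neither side of Eq. (15) is affected. We may therefore assume that $S=y_1+y_2+\nu$.

Two sub-branches lie on each side of the center. Pair them so that the two sums of surpluses are $S/2\pm\eta$, with $0\le\eta\le\nu/2$. The interval $[y_1,y_1+\nu]$ contains $S/2$, so it contains one of these sums. Put that pair on the side of the first end.

Each pair can now give its end the required amount and give the center an amount in $[0,\nu]$. The center receives $\nu$ in total. Divide these transfers between the members of each pair in proportion to their surpluses. No share exceeds $\nu$, so the induction hypothesis applies to each sub-branch. Adding the four identities and the term $\nu^2$ of the center gives Eq. (15). $\square$

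## 6. The fixed point and its front

The map $\sigma\mapsto4\sigma-\nu$ has the unstable fixed point $\nu/3$. The rescaled deviation $w_h=4^{-h}(\sigma_h-\nu/3)$ obeys

$$
w_0=2-\nu\big(p+\tfrac13\big),\qquad w_{h+1}=\mathcal I_{h+1}\max\big(w_h,\,-\tfrac{\nu}{3}4^{-h-1}\big). \tag{16}
$$

Thus $w_h$ increases with $h$, while $4^{-h}\sigma_h$ decreases. They share a continuous limit $u(p,\nu)\ge0$, which is convex and nonincreasing in $p$, and

$$
u\le4^{-h}\sigma_h\le u+\tfrac\nu3\,4^{-h}. \tag{17}
$$

Two facts follow at once from Eq. (16), for any $a\in\Gamma_h$. If $w_h(a)\ge0$, then $u=w_h$ on $(-\infty,a]$. If $w_h(a)\le0$, then $u(a)=0$.

The quantity we need is the convex function

$$
U(p)=\int_0^2u(p,\nu)\,d\nu . \tag{18}
$$

Its corners will be the plateaus. For $\nu\le3/2$ we have $u=w_0$, which is linear in $p$. For the remaining $\nu$ put $\alpha=2/\nu\in[1,4/3]$ and $\tau_h=\sigma_h/\nu$, so that

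$$
\tau_0=\alpha-p,\qquad\tau_{h+1}=\mathcal I_{h+1}\big[(4\tau_h-1)_+\big].
$$

By induction, $\tau_h$ is convex and nondecreasing in $\alpha$, and strictly increasing in $\alpha$ where it is positive.

### 6.1. Front lemma

Let $J_h=[a_h,b_h]$ be the step of $\Gamma_h$ with $\tau_h(a_h)>\frac13\ge\tau_h(b_h)$. Then $J_0=[0,1]$, and the $J_h$ are nested. They shrink to the first zero $P(\alpha)$ of $u$, which we call the *front*, and $a_h<P\le b_h$. Note that $\tau_h(a_h)\le4/3$. Writing $a_{h+1}=a_h+d_h4^{-h-1}$ with a digit $d_h\in\{0,1,2,3\}$, we have

$$
\tau_{h+1}(a_{h+1})=(4-d_h)\tau_h(a_h)+d_h\tau_h(b_h)-1 . \tag{19}
$$

We claim that $P$ is strictly increasing in $\alpha$.

It is nondecreasing because $\tau_h$ is. Suppose that $\alpha<\alpha'$ have the same front, and hence the same intervals $J_h$. The difference $\Delta_h$ of their values $\tau_h(a_h)$ lies in $(0,1]$, and Eq. (19) gives $\Delta_{h+1}\ge(4-d_h)\Delta_h$. So $d_h=3$ and $b_h=P$ for all large $h$.

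For those $h$, Eq. (19) says that $\tau_h(a_h)$ changes by $3\tau_h(P)-1$ at each step. If $\tau_h(P)<1/3$, then $\tau_h(P)$ never increases again, and $\tau_h(a_h)\to-\infty$. Hence $\tau_h(P)=1/3$ at both $\alpha$ and $\alpha'$, which contradicts strict monotonicity in $\alpha$. $\square$

### 6.2. The slope at the front

Let $\theta_h=\tau_h(a_h)-\tau_h(b_h)$. The map gives

$$
\theta_0=1,\qquad\theta_{h+1}=\min\big(\theta_h,\ \tau_{h+1}(a_{h+1})\big). \tag{20}
$$

Thus $\theta_h>1/3$, and $\theta_h$ decreases to a limit $\theta(\alpha)$.

The slope of $u$ just to the right of $a_h$ is $-\nu\theta_h$. Indeed, a digit $0$ leaves $\theta_h$ unchanged, and at the next nonzero digit $u$ agrees with the current $w$ just to the right of $a_h$.

So $u$ is piecewise linear on each closed interval to the left of $P$, with breaks at dyadic points. Its slope is $-\nu$ for $p<0$, tends to $-\nu\theta$ as $p\uparrow P$, and is zero beyond $P$. As a measure,

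$$
\partial_p^2u=\big[\text{atoms at dyadic points below }P,\text{ of total mass }\nu(1-\theta)\big]+\nu\theta\,\delta_P . \tag{21}
$$

We claim that

$$
\theta(\alpha)=\tfrac13\qquad\text{for almost every }\alpha. \tag{22}
$$

Fix $\alpha\in(1,4/3)$ and $0<\epsilon<1$. The parameters that share its interval $J_h=[a,b]$ form an interval $(\alpha_-,\alpha_+]$ for large $h$, and by the front lemma this interval shrinks to $\alpha$. The convex function $\tau_h(a,\cdot)$ equals $1/3$ at $\alpha_-$ and is at most $4/3$ at $\alpha_+$. On the first fraction $\epsilon$ of the interval we therefore have $\theta\le\theta_h\le\tau_h(a)\le\frac13+\epsilon$. The set $\{\theta>\frac13+\epsilon\}$ thus has no Lebesgue density point, so it has measure zero. $\square$

### 6.3. The corners

Integrate Eq. (21) over $\nu$. The last term produces no atoms, because $P$ is injective. Hence $U$ is differentiable at every nondyadic point. We claim that it has a corner at every dyadic $p_0\in(2/3,3/4)$.

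Let $p_0\in\Gamma_{h+1}\setminus\Gamma_h$. At $\alpha=4/3$ we have $w_h(p_0)\ge w_0(p_0)>0$. At $\alpha=1$, Eq. (19) gives $(\tau_i(a_i),\tau_i(b_i))=(1,0)$ and $d_i=2$ for all $i$, so $P=2/3$ and $w_h(p_0)\le u(p_0)=0$. Hence $\tau_h(p_0)=1/3$ at some $\alpha_0\in[1,4/3)$.

At $\alpha_0$ the convex function $\tau_h$ takes the value $1/3$ only once, since $\tau_h(1)<1/3$. So $p_0$ is interior to $J_h$. For all $\alpha$ slightly above $\alpha_0$, continuity gives

$$
\tfrac13<\tau_{h+1}(p_0)<\theta_h .
$$

Then $a_{h+1}=p_0$ and $\theta_{h+1}<\theta_h$, so the slope of $u$ jumps at $p_0$ from $-\nu\theta_h$ to $-\nu\theta_{h+1}$. This happens on an interval of $\nu$, and so $U$ has a corner at $p_0$. $\square$

In particular, $U$ is strictly convex on $[2/3,3/4]$.

### 6.4. The Cantor set

For $p\in[2/3,3/4]$, let $\nu_p=2/(p+\frac13)$ be the zero of $w_0(p,\cdot)$. We claim that

$$
\begin{aligned}
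&U(p)=\nu_p\ \text{ and }\ -2U'(p-)=\nu_p^2&&\text{if }p+\tfrac13\in\mathcal K,\\
&U(p)>\nu_p&&\text{otherwise}.
\end{aligned} \tag{23}
$$

Let $p_h$ be the least point of $\Gamma_h$ that is not below $p$. The condition $p+\frac13\in\mathcal K$ says that $1-p$ has only the digits $0$ and $1$ in base four. Equivalently, $p_h-p\le4^{-h}/3$ for every $h$.

If this holds and $\nu\le\nu_p$, then $w_0(p_h)\ge-\nu4^{-h}/3$. By Eq. (16) and induction, $w_h=w_0$ on $(-\infty,p_h]$, and hence $u=w_0$ on $(-\infty,p]$. In particular the front is at $p$ when $\nu=\nu_p$. For $\nu>\nu_p$ it is strictly below $p$, so $u$ vanishes near $p$. Integrating $u$ and its left slope over $\nu$ gives the first line.

If the condition fails at level $h$, take $\nu=\nu_p$. Then $w_h(p_h)\ge-\nu4^{-h}/3>w_0(p_h)$, and interpolation gives $u(p,\nu_p)\ge w_h(p)>w_0(p)=0$. Since $u\ge(w_0)_+$ for all $\nu$, continuity gives $U(p)>\nu_p$. $\square$

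### 6.5. Total size of the corners

Apply the preceding argument at $p=2/3$ and $p=3/4$, where $\nu_p=2$ and $\nu_p=24/13$. The function $-2U'$ equals $4$ on $(-\infty,2/3]$ and falls to $\lambda_0=(24/13)^2$ as $p\uparrow3/4$.

For $\nu\le24/13$, the measure (21) has no mass below $3/4$. For $\nu>24/13$, all its mass lies there. By Eq. (22), the jumps of $-2U'$ in $(2/3,3/4)$ therefore have total size

$$
\int_{24/13}^22\nu(1-\theta)\,d\nu=\tfrac23\,(4-\lambda_0). \tag{24}
$$

## 7. The staircase

For $\lambda_0<\lambda<4$, the convex function

$$
F(p)=\tfrac\lambda2(1+p)+U(p)
$$

has a unique minimizer $p(\lambda)\in(2/3,3/4)$. We now prove that

$$
\boxed{\ E^*=4^k\min_pF(p)+O(1),\qquad \frac q{4^k}\longrightarrow\frac12\Big(p(\lambda)+\frac13\Big)\ } \tag{25}
$$

for all ground states.

### 7.1. Upper bound

The lattice consists of two branches of height $k-1$. Round $p(\lambda)$ up to $\Gamma_{k-1}$, and apply the realization lemma to both branches with $\nu=2$. Since $u(p,2)=0$ for $p\ge2/3$, each surplus is at most $2/3$ and can be given to a pole. The number of walls is $4^k(1+p)/2$. Equations (15) and (17) give $\sum x_C^2=4^kU(p)+O(1)$. Thus $E^*\le4^k\min F+O(1)$.

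### 7.2. Loop lemma

The skeleton nodes and open cells of a large community form a connected subgraph of $G_k$, with $v_C$ nodes and $f_C$ edges. Let $r_C=f_C-v_C+1$ be its cycle rank, and call $C$ *tree-like* if $r_C=0$. The number of blocked cells is

$$
\sum_Z\delta_Z=4^k-n_k+\sum_{\rm large}(1-r_C). \tag{26}
$$

Each loop therefore saves a wall. We claim that the saving never pays. Precisely, for $3\le\lambda\le4$, $\bar\mu=\min(2,\lambda/2+1/4)$ and $r_C\ge1$,

$$
R_C:=\lambda(1-r_C+\ell_C)-x_C(2\bar\mu-x_C)\ge0, \tag{27}
$$

and $R_C\ge2$ if $x_C\le2$.

First, any $v\ge2$ nodes of $G_k$ span at most $(3v-4)/2$ edges. This is true in $G_0$. In $G_k$, suppose that $v'$ of the nodes belong to $G_{k-1}$ and span $f'$ edges there. At most $2f'$ of the new nodes have both neighbors in the set, so the set spans at most $\frac32(v-v')+f'$ edges. This completes the induction if $v'\ge2$. If $v'\le1$, there are at most $v-1$ edges.

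It follows that $f_C\ge3r_C+1$. Drop the subscript and put $\xi=4-x$. Equation (8) gives

$$
\ell\ge W\ge3(r-1)+\xi .
$$

The term subtracted in Eq. (27) is at most $x\xi\le4$. There are three cases.

If $\xi\le0$, then $1-r+\ell\ge\xi/3$, and $\lambda\xi/3\ge4\xi\ge x\xi$.

If $\xi\ge2$, or if $\xi>0$ and $r\ge2$, then $1-r+\ell\ge2(r-1)+\xi\ge2$. Hence $R\ge2\lambda-4\ge2$.

Finally, let $r=1$ and $0<\xi<2$. Then $\ell\ge\ell_0:=\max(\xi,\sqrt{\xi/2})$. We have $\frac72\ell_0\ge\xi(4-\xi)$. This is clear for $\xi\ge1/2$, and it follows for smaller $\xi$ because $\sqrt\xi\,(4-\xi)$ increases on $[0,1/2]$. Put $\zeta=4-2\bar\mu=(\frac72-\lambda)_+$. Since $\ell_0\le x$,

$$
\lambda\ell\ge(\tfrac72-\zeta)\ell_0\ge x\xi-\zeta x=x(2\bar\mu-x).\qquad\square
$$

### 7.3. Lower bound

Choose $p^\circ=\frac23+4^{-i}$, with $i\ge2$, so that $\mu=\nu_{p^\circ}$ satisfies $\sqrt\lambda<\mu<\bar\mu$. For $\lambda<7/2$ take $i=2$, which gives $\mu=32/17$. For $\lambda\ge7/2$ take $i$ large.

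Define $F_\mu$ like $F$, but with the integral (18) stopped at $\mu$. It is convex and agrees with $F$ for $p\ge p^\circ$. The point $p^\circ$ is nondyadic, so Eq. (23) gives $-2U'(p^\circ)=\mu^2>\lambda$, and hence $p(\lambda)>p^\circ$. Thus $F_\mu$ has the same minimum and the same unique minimizer as $F$.

Take a ground state and insert Eq. (26) into Eq. (9). Let $N'$ count its communities that are small or have a loop. Each of them contributes at least a constant $\chi(\lambda)>0$. For small communities this follows from the cutoff lemma and Eq. (10). A community with a loop contributes $R_C+2(\bar\mu-\mu)x_C$, and the loop lemma applies. Hence

$$
E^*\ge\lambda(4^k-n_k)+2\mu4^k+\sum_{\text{tree-like}}\big[\lambda-g(x_C)\big]+\chi N' .
$$

At most two tree-like communities contain a pole, and discarding their terms costs $O(1)$. The others lie in the two branches of height $k-1$. If their mean filling is $\hat p$, their number is $\frac124^k(\hat p+\frac13)+O(1)$.

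We have $g(x)\le2\int_0^\mu\min(x,\nu)\,d\nu$. The capacity lemma, convexity and Eq. (17) therefore give, for these communities,

$$
2\mu4^k-\sum_Cg(x_C)\ge4^k\int_0^\mu u(\hat p,\nu)\,d\nu .
$$

Since $4^k-n_k=(4^k-4)/3$, we obtain

$$
E^*\ge4^kF_\mu(\hat p)+\chi N'-O(1).
$$

Comparison with the upper bound shows that $E^*=4^k\min F+O(1)$, that $N'=O(1)$, and that $\hat p\to p(\lambda)$. This proves Eq. (25). $\square$

At $\lambda=4$, the same two energy bounds hold with $\mu=2$, $\chi=0$ and the minimizer $p=2/3$. They give $E^*=\frac{16}34^k+O(1)$, which completes Eqs. (11) and (3).

### 7.4. Plateaus and equal volumes

For $t=3k-2$ we have $\lambda=4/\gamma$ and $4^k=2(2m)^{1/3}$. The interval $\lambda_0<\lambda<4$ becomes $1<\gamma<169/144$, and Eq. (25) becomes Eq. (4), with

$$
D(\gamma)=p(4/\gamma)+\tfrac13 .
$$

Strict convexity of $U$ makes $D$ continuous and nondecreasing. The minimizer equals $p_0$ exactly when

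$$
-2U'(p_0+)\le\lambda\le-2U'(p_0-).
$$

By Sec. 6.3, this interval has positive length exactly when $p_0$ is dyadic. By Eq. (24), these intervals fill two thirds of $(\lambda_0,4)$. Equation (23) also gives $D(\gamma)=\sqrt\gamma$ for $\sqrt\gamma\in\mathcal K$.

As an example, take $p_0=11/16$. For $49/48<\alpha<17/16$ we have $a_2=p_0$, $\theta_1=1$ and $\theta_2=16(\alpha-1)$. Integrating the jump in slope gives the plateau

$$
D=\frac{49}{48}\qquad\text{for}\qquad\frac{2401}{2304}\le\gamma\le\frac{40817}{38144},
$$

that is, from about $1.042$ to $1.070$.

It remains to compute the variance of the volumes. A ground state at $\lambda$ satisfies $E^*(\lambda')\le E^*(\lambda)+(\lambda'-\lambda)c$ for every $\lambda'$. In the window, $e$ is differentiable with $e'=(1+p)/2$, where $p=p(\lambda)$. Hence $4^{-k}c\to(1+p)/2$, and so $4^{-k}\sum x_C^2\to U(p)$. The mean volume tends to $\nu_p$, so the relative variance tends to $U(p)/\nu_p-1$. By Eq. (23), this vanishes exactly when $D\in\mathcal K$. $\square$

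## 8. Connection to commensurate phases

Devil's staircases are familiar from one-dimensional lattice gases with convex repulsion. Their ground states spread the particles as evenly as possible [14], and the density locks at every rational value, with plateaus of full measure [15]. The even division of the filling in Sec. 5.2 is the same principle on a tree. The capacity bound is of the kind used in convex resource allocation under nested constraints [16], and log-periodic amplitudes are a known feature of hierarchical models [17].

Here the locking comes from the confinement of each community to its home. Communities of equal volume $\nu$ require a mean surplus $\nu/3$ at every height. The surplus cannot be negative, and adding a community lowers it by $\nu$. These requirements are compatible at all heights only on the Cantor set. Elsewhere, some branches have no surplus and hold undersized communities. The fixed-point value $1/3$ reappears in Eq. (22) as the fraction of the window that remains unlocked.

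## 9. Conclusions

On the standard diamond lattice, modularity maximization at fixed resolution selects of order $n^{1/3}$ communities. The amplitude of the deficit is log-periodic, and it is explicit at $\gamma=1$. In the window solved here, the rescaled number of communities has infinitely many plateaus, although the lattice has no preferred scale. A plateau in a resolution scan can therefore come from packing constraints alone. The window recurs whenever $\gamma2^t$ is multiplied by $8$.

Several questions remain. The windows cover only part of each period, and we have not determined $\Phi$ on the whole of it. Section 4 shows that small communities take part in the optimum elsewhere, so the map would need further variables. We have also not treated the other $(b,s)$ diamonds, positive temperature, or the block-model evidence of Ref. [7], which is a different objective. It would be of particular interest to know which plateaus survive thermal fluctuations.

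## References

[1] M. E. J. Newman, M. Girvan, Finding and evaluating community structure in networks, Phys. Rev. E 69 (2004) 026113.

[2] J. Reichardt, S. Bornholdt, Statistical mechanics of community detection, Phys. Rev. E 74 (2006) 016110.

[3] A. Arenas, A. Fernández, S. Gómez, Analysis of the structure of complex networks at different resolution levels, New J. Phys. 10 (2008) 053039.

[4] V. A. Traag, G. Krings, P. Van Dooren, Significant scales in community structure, Sci. Rep. 3 (2013) 2930.

[5] U. Brandes et al., On modularity clustering, IEEE Trans. Knowl. Data Eng. 20 (2008) 172.

[6] C. McDiarmid, F. Skerman, Modularity and random graphs, arXiv:2509.22066.

[7] A. Vazquez, The Ramsey community number as a renormalization-group crossing, arXiv:2607.05954.

[8] A. N. Berker, S. Ostlund, Renormalisation-group calculations of finite systems: order parameter and specific heat for epitaxial ordering, J. Phys. C 12 (1979) 4961.

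[9] R. B. Griffiths, M. Kaufman, Spin systems on hierarchical lattices. Introduction and thermodynamic limit, Phys. Rev. B 26 (1982) 5022.

[10] A. Vazquez, Local network growth: How simple rules drive network complexity, arXiv:2608.01853; The number of communities in real networks grows as a power law of their size, arXiv:2609.18962.

[11] C. McDiarmid, F. Skerman, Modularity of regular and treelike graphs, J. Complex Netw. 6 (2018) 596.

[12] F. P. Baudier, C. Gartland, T. Schlumprecht, $L_1$-distortion of Wasserstein metrics: a tale of two dimensions, arXiv:2208.13879.

[13] R. Guimerà, M. Sales-Pardo, L. A. N. Amaral, Modularity from fluctuations in random graphs and complex networks, Phys. Rev. E 70 (2004) 025101.

[14] J. Hubbard, Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts, Phys. Rev. B 17 (1978) 494.

[15] P. Bak, R. Bruinsma, One-dimensional Ising model and the complete devil's staircase, Phys. Rev. Lett. 49 (1982) 249.

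[16] T. Ibaraki, N. Katoh, Resource Allocation Problems: Algorithmic Approaches, MIT Press, 1988.

[17] B. Derrida, C. Itzykson, J. M. Luck, Oscillatory critical amplitudes in hierarchical models, Commun. Math. Phys. 94 (1984) 115.
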